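# Zeroth-Order Compositional Hard-Thresholding Revisited: A Short Convergence Proof for Black-Box Sparse AUC Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-Order Stochastic Compositional Hard-Thresholding (ZO-SCHT) maximizes the area under the ROC curve (AUC) under an $\ell_0$ constraint, using function values only. Wang, Liu and Gu (2026a) showed that it converges linearly up to a tolerance. Their analysis rests on support-restricted moments of two gradient estimators and a Lyapunov function coupling two error sequences. We give a short, self-contained proof that needs neither. The main observation is that their bound for a few coordinates of the search direction already holds for the whole vector. We recover their rate and every term of their tolerance, with explicit values for the $\mathcal O(\cdot)$ constants. One of these constants depends on the averaging parameter, as it does implicitly in the original proof, and we show that this is unavoidable.

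## 1 INTRODUCTION

AUC measures how well a classifier ranks positive instances above negative ones, which makes it a natural objective for imbalanced data. When the model must be sparse and can only be queried, one can combine finite-difference gradient estimates with hard thresholding (de Vazelhes et al., 2022). Wang et al. (2026a) applied this combination to a compositional form of the AUC objective. Their main result, Theorem 1, states that the resulting ZO-SCHT algorithm approaches a neighborhood of the solution at a geometric rate.

Their proof, the only one we know, has two long parts. The first computes moments of the estimators, with the Jacobian estimator restricted to a small set of coordinates. The second combines the optimization error and the error of a moving average in a Lyapunov function.

Both parts can be avoided. The search direction is a random matrix times an independent random vector. Bounding its norm by the product of the two norms loses a factor of order $1+d/q$, where $d$ is the dimension and $q$ the number of random directions. Saving this factor pays for keeping all $d$ coordinates. The resulting bound on the step length then controls the moving average directly.

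Our contributions are the following.

- We bound the second moment of the entire search direction by the quantity previously used for its restriction. The only properties of the sparse random directions that we need are unit length and isotropy.
- We derive the convergence theorem from this bound and two scalar recursions, solved one after the other. All ingredients are proved, including the hard-thresholding inequality.
- We make the hidden constants explicit and avoid two unjustified steps of the original argument (Remark 2).

The complete proof is in Appendices A, B and C.1.

## 2 RELATED WORK

**AUC Maximization.** Yang et al. (2020) applied stochastic hard thresholding to linear AUC maximization. Wang et al. (2026b) treated nonlinear scores through a compositional reformulation. The closest work is Wang et al. (2026a), to whom the algorithm and the theorem studied here are due.

**Compositional Optimization.** Wang et al. (2017) analyzed stochastic compositional gradient descent, which tracks the inner function by a moving average. Our tracking recursion and our expansion of the squared distance follow their Lemmas 2 and 3. Their Lemma 2(iii) also bounds the tracking error separately by induction.

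**Hard Thresholding.** Shen and Li (2018) found the sharp expansion factor of hard thresholding. Lemma A.1 is the dimension-free form of their bound. We keep their counting argument and replace their optimization step by Young's inequality. Sparse random directions and their support-restricted analysis come from de Vazelhes et al. (2022).

**Zeroth-Order Estimation.** Bounding a gradient estimator's second moment in each direction is a known technique (Berahas et al., 2022; Hikima and Takeda, 2025). We apply it to the outer estimator in order to remove the support restriction from the inner one.

## 3 METHOD

### 3.1 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, and $\nabla_SF=(\nabla F)_S$. For a vector-valued map, $\nabla g$ is the transposed Jacobian. The operator $\mathcal H_k$ retains $k\ge1$ entries of largest magnitude, and $\Pi_\omega$ projects onto the centered ball of radius $\omega$. Put
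$$N=d+2,\qquad \mathcal W=\{w\in\mathbb R^d:\|w\|_0\le k,\ \|w\|\le\omega\}.$$

### 3.2 Equivalent Reformulation

Instance $i\in[n]$ has label $y_i\in\{\pm1\}$ and score $h_i(w)$. Let $r\in(0,1)$ be the fraction of positive labels, and set $a_i=\mathbb I_{[y_i=1]}/r$ and $b_i=\mathbb I_{[y_i=-1]}/(1-r)$. Define
$$g_j(w)=\big(w,\ a_jh_j(w),\ b_jh_j(w)\big),\qquad g=\frac1n\sum_jg_j,$$
$$f_i(w,a,b)=(1+b-a)^2+a_i\big(h_i(w)-a\big)^2+b_i\big(h_i(w)-b\big)^2 .$$
The objective $F(w)$ is the mean of $(1-h_i(w)+h_j(w))^2$ over positive $i$ and negative $j$. Splitting this second moment into a squared mean and two variances gives $F=\frac1n\sum_if_i\circ g$. For independent uniform indices $i,j\in[n]$, the chain rule therefore gives
$$\nabla F(w)=\mathbb E_{i,j}\big[\nabla g_j(w)\nabla f_i(g(w))\big].\tag{1}$$

### 3.3 Zeroth-Order Gradient Estimator

Let $u$ be uniform on the unit sphere of a uniformly chosen set of $s_2$ coordinates of $\mathbb R^d$. Let $z$ be uniform on the unit sphere of $\mathbb R^N$. Given mutually independent copies $u_l,z_l$ and a radius $\mu>0$, the estimators are
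$$\hat\nabla g_j(w)=\frac d{q\mu}\sum_{l=1}^qu_l\big(g_j(w+\mu u_l)-g_j(w)\big)^\top,$$
$$\hat\nabla f_i(v)=\frac N{q\mu}\sum_{l=1}^q\big(f_i(v+\mu z_l)-f_i(v)\big)z_l .$$

We retain the constants of Wang et al. (2026a), expressed through the parameters of Section 4.1. Their $\varepsilon_\mu$ depends on the sample index, so we take its maximum:
$$\varepsilon_\mu=ds\max_j(a_j^2+b_j^2)L_{s_2}^2,\qquad \varepsilon_{abs}=N^2L_f^2,$$
$$\varepsilon_g=2\Big(1+\frac1q\Big)\varepsilon_\mu,\qquad \varepsilon_f=2\Big(1+\frac1q\Big)\varepsilon_{abs},$$
$$\varepsilon=\frac{2N}q+2,\qquad \varepsilon_{\mathcal I}=\frac{2d}{q(s_2+2)}\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)+2 .$$

**Proposition 1.** *(Proof in Appendix B) Let Assumptions 1 and 2(ii) hold, with $d\ge2$. For all $i,j$, all $w\in\mathcal W$ and all $v\in\mathcal V:=\operatorname{conv}\bigcup_{l}g_l(\mathcal W)$:*

*(a)* $\ \|\mathbb E\hat\nabla g_j(w)-\nabla g_j(w)\|_{\rm op}^2\le\varepsilon_\mu\mu^2$ *and* $\|\mathbb E\hat\nabla f_i(v)-\nabla f_i(v)\|^2\le\varepsilon_{abs}\mu^2$;

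*(b)* $\ \mathbb E\|\hat\nabla g_j(w)\hat\nabla f_i(v)\|^2\le M:=(\varepsilon_{\mathcal I}C_g+\varepsilon_g\mu^2)(\varepsilon C_f+\varepsilon_f\mu^2)$.

The quantity $M$ is exactly the bound that Wang et al. (2026a, Eq. (22)) use for $s$ coordinates of this product.

### 3.4 Algorithm

**Algorithm 1 (ZO-SCHT; Wang et al., 2026a).** Fix $\eta>0$ and $\beta\in(0,1]$. For $t=0,1,\dots$, draw uniform indices $i_t,j_t$ and new directions, all independently, and set
$$v_{t+1}=\begin{cases}g_{j_0}(w_0),&t=0,\\ (1-\beta)v_t+\beta g_{j_t}(w_t),&t\ge1,\end{cases}$$
$$G_t=\hat\nabla g_{j_t}(w_t)\hat\nabla f_{i_t}(v_{t+1}),\qquad w_{t+1}=\Pi_\omega\mathcal H_k(w_t-\eta G_t).$$
If $w_0\in\mathcal W$, then $w_t\in\mathcal W$ and $v_{t+1},g(w_t)\in\mathcal V$ for every $t$.

## 4 CONVERGENCE ANALYSIS

We first list the hypotheses, then state the theorem and compare it with the published version.

### 4.1 Basic assumptions

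As in the original analysis, $w_0$ and the solution $w^*$ lie in $\mathcal W$, and $\eta\le1/\alpha$. Write $k^*=\|w^*\|_0$ and $s=2k+k^*$. Let $\mathcal B$ be the centered ball of radius $\omega+\mu$.

**Assumption 1.**

(i) On $\mathcal B$, each $g_j$ satisfies $\|\nabla g_j\|^2\le C_g$ and $\|g_j-g\|^2\le V_g$.

(ii) Within distance $\mu$ of $\mathcal V$, each $\nabla f_i$ is $L_f$-Lipschitz and satisfies $\|\nabla f_i\|^2\le C_f$.

**Assumption 2.** For $w,w'\in\mathcal B$:

(i) If $\|w-w'\|_0\le s$, then $F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\frac\alpha2\|w'-w\|^2$, where $\alpha>0$.

(ii) If $\|w-w'\|_0\le s_2$, then $\|\nabla h_j(w)-\nabla h_j(w')\|\le L_{s_2}\|w-w'\|$ for every $j$.

Wang et al. (2026a) impose these inequalities on the whole space, so our hypotheses are weaker. Some localization is needed for the theorem to have content. On the whole space, Assumption 1 makes $\nabla F$ bounded, whereas Assumption 2(i) makes it unbounded.

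### 4.2 Main Theorem

Let $\mathcal I_t=\operatorname{supp}(w_t)\cup\operatorname{supp}(w^*)$ and $\sigma=\sup_t\mathbb E\|\nabla_{\mathcal I_t}F(w^*)\|$. Set
$$\rho=1-\eta\alpha,\qquad\gamma=1+\frac{k^*/k+\sqrt{(4+k^*/k)k^*/k}}2,\qquad\kappa=\frac{12\eta^3\gamma C_g^2L_f^2}{\beta^2\alpha}.$$

**Theorem 1.** *(Proof in Appendix C.1) Let Assumptions 1 and 2 hold, and let $\frac{d-k^*}2\ge k>\frac{\rho k^*}{(1-\rho)^2}$. Then $\gamma\rho<1$, and for every $T\ge1$,*
$$\mathbb E\|w_T-w^*\|^2\le(\gamma\rho)^T\|w_0-w^*\|^2+\frac{\xi_\eta}{1-\gamma\rho}+\frac{L_\mu}{1-\gamma\rho},\tag{2}$$
*where*
$$\xi_\eta=4\eta\gamma\omega\sigma+\eta^2\gamma\varepsilon_{\mathcal I}\varepsilon C_gC_f+4c_T\frac{\eta\gamma\beta V_gC_gL_f^2}\alpha+\kappa\,\varepsilon_{\mathcal I}\varepsilon C_gC_f,$$
$$\begin{aligned}L_\mu={}&\Big[(\eta^2\gamma+\kappa)(\varepsilon_{\mathcal I}C_g\varepsilon_f+\varepsilon C_f\varepsilon_g)+\frac{4\eta\gamma}\alpha(C_f\varepsilon_\mu+C_g\varepsilon_{abs})\Big]\mu^2\\&+\Big[(\eta^2\gamma+\kappa)\varepsilon_g\varepsilon_f+\frac{4\eta\gamma}\alpha\varepsilon_\mu\varepsilon_{abs}\Big]\mu^4,\end{aligned}$$
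$$c_T=1+\frac{1-\gamma\rho}\beta\sum_{t=1}^T(\gamma\rho)^{T-t}(1-\beta)^t .$$
*Moreover, $c_T\le\min\{1/\beta,\ 1+\eta\alpha/\beta^2\}$ for all $T$, and $c_T\to1$ geometrically.*

**Remark 1** (Comparison of the statements). This is Theorem 1 of Wang et al. (2026a), term by term, with its four $\mathcal O(\cdot)$ expressions made explicit.

- The three terms containing $\kappa$ have hidden constant $12/\gamma\le12$.
- The $V_g$ term has hidden constant $4c_T\le4/\beta$. The original proof uses at least $4/\beta$ here, because its Eq. (35) absorbs $4\eta\gamma V_gC_gL_f^2/\alpha$ into this term.
- The original writes $\|\nabla_{\mathcal I}f(w^*)\|$ for our $\sigma$, with the time-dependent set $\mathcal I=\mathcal I_t\cup\operatorname{supp}(w_{t+1})$. Any bound on that quantity that is uniform in $t$ also bounds $\sigma$.

**Remark 2** (Comparison of the proofs). Eq. (22) of the original proof applies a moment bound for a fixed index set to $\mathcal I$, which depends on the directions being averaged over. Its Lyapunov inequality (28) needs $\beta>1-\gamma\rho$, which is not assumed. Neither step occurs in our proof.

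**Corollary 1.** *(Proof in Appendix C.2) If in addition $k>2\rho k^*/(1-\rho)^2$, then $\mathcal O\big(\frac q{\alpha\eta}\log\frac1\epsilon\big)$ function queries bring the first term of (2) below $\epsilon$.*

The last result is not used in the proof of Theorem 1. It shows that no proof can give the $V_g$ term an absolute constant valid for all $T$.

**Proposition 2.** *(Proof in Appendix C.3) There are fixed $d,k,T$ and AUC instances indexed by $\beta\to0$ that satisfy the hypotheses of Theorem 1 and have the following property. If $c_T$ is replaced by any $c=o(1/\beta)$, then (2) fails for small $\beta$, even after $\kappa$ is multiplied by an arbitrary constant.*

## 5 CONCLUSION

The convergence theorem for ZO-SCHT follows from bias and second-moment bounds for the full search direction, together with two scalar recursions. Sparsity of the iterates enters the argument only through the thresholding inequality and restricted strong convexity. The proof covers every $\beta\in(0,1]$ and gives explicit constants.

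## References

Berahas, A. S., Cao, L., Choromanski, K., and Scheinberg, K. (2022). A theoretical and empirical comparison of gradient approximations in derivative-free optimization. *Foundations of Computational Mathematics*, 22:507–560.

de Vazelhes, W., Zhang, H., Wu, H., Yuan, X.-T., and Gu, B. (2022). Zeroth-order hard-thresholding: Gradient error vs. expansivity. *NeurIPS*, 35:22589–22601.

Hikima, Y. and Takeda, A. (2025). Zeroth-order gradient estimators under decision-dependent noise. arXiv:2510.24929.

Shen, J. and Li, P. (2018). A tight bound of hard thresholding. *Journal of Machine Learning Research*, 18(208):1–42.

Wang, M., Fang, E. X., and Liu, H. (2017). Stochastic compositional gradient descent: Algorithms for minimizing compositions of expected-value functions. *Mathematical Programming*, 161:419–449.

Wang, W., Liu, D., and Gu, B. (2026a). Zeroth-order stochastic compositional gradient descent: Towards black-box sparse AUC maximization. *AISTATS*, PMLR 300:3268–3276.

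Wang, W., Liu, D., and Gu, B. (2026b). Towards nonlinear sparse AUC maximization via compositional stochastic hard thresholding. *AAAI*, 40:26489–26497.

Yang, Z., Zhou, B., Lei, Y., and Ying, Y. (2020). Stochastic hard thresholding algorithms for AUC maximization. *ICDM*, 741–750.

# Supplementary Materials

## A Auxiliary Lemma

**Lemma A.1** (after Shen and Li, 2018). *Let $x\in\mathcal W$ with $\|x\|_0\le K\le k$, and let $\lambda\ge1$ solve $(\lambda-1)^2=\lambda K/k$. For every $v\in\mathbb R^d$,*
$$\|\Pi_\omega\mathcal H_k(v)-x\|^2\le\lambda\|v-x\|^2 .$$
*For $K=k^*$ we have $\lambda=\gamma$, and always $\lambda\le(3+\sqrt5)/2<3$.*

*Proof.* The projection $\Pi_\omega$ is nonexpansive and fixes $x$, so we may omit it. The case $K=0$ is immediate. Otherwise, let $\Gamma$ be the $k$ retained indices and let $S\supseteq\operatorname{supp}(x)$ have size $K$. Put $P=S\setminus\Gamma$ and $Q=\Gamma\setminus S$.

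With $m=|S\cap\Gamma|$, we have $|P|=K-m\le\frac Kk(k-m)=\frac Kk|Q|$. Entries of $v$ on $Q$ dominate those on $P$ in magnitude, so $\|v_P\|^2\le\frac Kk\|v_Q\|^2$. Young's inequality and $x_Q=0$ give
$$\|x_P\|^2\le\lambda\|(v-x)_P\|^2+\frac\lambda{\lambda-1}\|v_P\|^2\le\lambda\|(v-x)_P\|^2+(\lambda-1)\|(v-x)_\Gamma\|^2 .$$
Substitute this into $\|\mathcal H_k(v)-x\|^2=\|(v-x)_\Gamma\|^2+\|x_P\|^2$. ∎

## B Proof of Proposition 1

Write $J=\nabla g_j(w)$ and $p=\nabla f_i(v)$, with estimators $\hat J$ and $\hat p$. Expand the difference quotients as
$$\Delta:=\frac{g_j(w+\mu u)-g_j(w)}\mu=J^\top u+R_g,\qquad\psi:=\frac{f_i(v+\mu z)-f_i(v)}\mu=\langle p,z\rangle+R_f .$$
Thus $\hat J$ and $\hat p$ are averages of $q$ independent copies of $d\,u\Delta^\top$ and $N\psi z$. Since $u$ is $s_2$-sparse, Taylor's formula gives $\|R_g\|\le(a_j^2+b_j^2)^{1/2}L_{s_2}\mu/2$ and $|R_f|\le L_f\mu/2$. Hence
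$$d\|R_g\|^2\le\delta_g:=\frac{\varepsilon_\mu\mu^2}4,\qquad NR_f^2\le\delta_f:=\frac{\varepsilon_{abs}\mu^2}{4N}.$$

Invariance under sign changes and permutations gives $\mathbb Euu^\top=I/d$ and $\mathbb Ezz^\top=I/N$. For any scalar random variable $\phi$, testing against a unit vector and applying Cauchy–Schwarz then yields
$$\|d\,\mathbb E[\phi u]\|^2\le d\,\mathbb E\phi^2,\qquad\|N\,\mathbb E[\phi z]\|^2\le N\,\mathbb E\phi^2 .\tag{3}$$

**Part (a).** For a unit vector $x$, apply (3) to $(\mathbb E\hat J-J)x=d\,\mathbb E[\langle R_g,x\rangle u]$ and to $\mathbb E\hat p-p=N\,\mathbb E[R_fz]$. The squared norms are at most $\delta_g$ and $\delta_f$.

**Part (b).** An average $\bar X$ of $q$ independent copies of $X$ satisfies
$$\mathbb E\|\bar X\|^2=\Big(1-\frac1q\Big)\|\mathbb EX\|^2+\frac1q\mathbb E\|X\|^2 .\tag{4}$$
Fix $x\in\mathbb R^N$. For $X=d\langle\Delta,x\rangle u$, equations (3) and (4) and $\|u\|=1$ give
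$$\mathbb E\|\hat Jx\|^2\le\Big(1+\frac dq\Big)\,d\,\mathbb E\langle\Delta,x\rangle^2 .\tag{5}$$

Next take $X=N\psi\langle z,x\rangle$. By (3),
$$(\mathbb EX)^2\le N\,\mathbb E[\psi^2]\,\|x\|^2\le2(C_f+\delta_f)\|x\|^2 .$$
The standard spherical moment $\mathbb Ez_1^4=3/(N(N+2))$ and Cauchy–Schwarz give $N^2\,\mathbb E[\langle p,z\rangle^2\langle z,x\rangle^2]\le3C_f\|x\|^2$. It follows that $\mathbb EX^2\le(6C_f+2\delta_f)\|x\|^2$. By (4),
$$\mathbb E\langle x,\hat p\rangle^2\le2\Big(1+\frac2q\Big)(C_f+\delta_f)\|x\|^2 .\tag{6}$$

The inner and outer directions are independent. We may therefore apply (5) with $x=\hat p$, and then (6) with $x=\Delta$. Since $d\,\mathbb E\|\Delta\|^2\le2(C_g+\delta_g)$, we obtain
$$\mathbb E\|\hat J\hat p\|^2\le\Big[2\Big(1+\frac2q\Big)(C_g+\delta_g)\Big]\Big[2\Big(1+\frac dq\Big)(C_f+\delta_f)\Big].$$

It remains to compare constants. The second bracket is at most $\varepsilon C_f+\varepsilon_f\mu^2$, because $1+d/q\le\min\{\varepsilon/2,N\}$. The first is at most $\varepsilon_{\mathcal I}C_g+\varepsilon_g\mu^2$ provided $\varepsilon_{\mathcal I}\ge2+4/q$, that is,
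$$d\Big(\frac{(s-1)(s_2-1)}{d-1}+3\Big)\ge2(s_2+2).$$
Both sides are affine in $s_2$. At $s_2=1$ and $s_2=d$, the inequality reads $3d\ge6$ and $ds\ge4$. Both hold because $d,s\ge2$. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 1

If $\rho=0$, then $\gamma\rho<1$ trivially. Otherwise, note that $\varphi(x)=(x-1)^2/x$ increases on $[1,\infty)$. The hypothesis on $k$ says $\varphi(\gamma)=k^*/k<\varphi(1/\rho)$, so again $\gamma\rho<1$.

**Tracking error.** Let $e_t=v_{t+1}-g(w_t)$. For $t\ge1$,
$$e_t=(1-\beta)\big[e_{t-1}+g(w_{t-1})-g(w_t)\big]+\beta\big[g_{j_t}(w_t)-g(w_t)\big].$$
Given the history before iteration $t$, the first bracket is fixed and the second has mean zero. Convexity gives $\|(1-\beta)(x+y)\|^2\le(1-\beta)\|x\|^2+\|y\|^2/\beta$, and $g$ is $\sqrt{C_g}$-Lipschitz on $\mathcal B$. Thus
$$\mathbb E\|e_t\|^2\le(1-\beta)\mathbb E\|e_{t-1}\|^2+\frac{C_g}\beta\mathbb E\|w_t-w_{t-1}\|^2+\beta^2V_g .$$
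Lemma A.1 with $x=w_{t-1}$ and Proposition 1(b) give $\mathbb E\|w_t-w_{t-1}\|^2\le3\eta^2M$. Starting from $\|e_0\|^2\le V_g$, induction yields
$$\mathbb E\|e_t\|^2\le\big(\beta+(1-\beta)^{t+1}\big)V_g+\frac{3\eta^2C_gM}{\beta^2}.\tag{7}$$

**Bias.** Let $\bar J$ and $\bar p$ be the means of the two factors of $G_t$ over the directions of iteration $t$. By independence, the corresponding mean of $G_t$ is $\bar J\bar p$. With $J=\nabla g_{j_t}(w_t)$ and $p=\nabla f_{i_t}(v_{t+1})$, define
$$\begin{aligned}\zeta_t&=\bar J\bar p-J\nabla f_{i_t}(g(w_t))\\&=(\bar J-J)p+J(\bar p-p)+(\bar J-J)(\bar p-p)+J\big(p-\nabla f_{i_t}(g(w_t))\big).\end{aligned}$$
Proposition 1(a) and Assumption 1 give
$$\|\zeta_t\|^2\le4\big(B+C_gL_f^2\|e_t\|^2\big),\qquad B:=(C_f\varepsilon_\mu+C_g\varepsilon_{abs})\mu^2+\varepsilon_\mu\varepsilon_{abs}\mu^4 .\tag{8}$$

**Optimization error.** Let $x_t=w_t-w^*$ and $D_t=\mathbb E\|x_t\|^2$. By (1),
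$$\mathbb E\langle x_t,G_t\rangle=\mathbb E\langle x_t,\nabla F(w_t)+\zeta_t\rangle .$$
The vector $x_t$ is supported on $\mathcal I_t$ and has norm at most $2\omega$. Applying Assumption 2(i) to $w_t,w^*$ in both orders therefore gives
$$\mathbb E\langle x_t,\nabla F(w_t)\rangle\ge\alpha D_t+\mathbb E\langle x_t,\nabla F(w^*)\rangle\ge\alpha D_t-2\omega\sigma .$$
Now use Lemma A.1 with $x=w^*$, Proposition 1(b), and $-2\langle x_t,\zeta_t\rangle\le\alpha\|x_t\|^2+\|\zeta_t\|^2/\alpha$:
$$D_{t+1}\le\gamma\,\mathbb E\|x_t-\eta G_t\|^2\le\gamma\Big(\rho D_t+4\eta\omega\sigma+\eta^2M+\frac\eta\alpha\mathbb E\|\zeta_t\|^2\Big).$$
Inserting (8) and (7), we get
$$D_{t+1}\le\gamma\rho D_t+4\eta\gamma\omega\sigma+(\eta^2\gamma+\kappa)M+\frac{4\eta\gamma}\alpha\Big(B+C_gL_f^2V_g\big(\beta+(1-\beta)^{t+1}\big)\Big).$$
Iterating and using the definition of $c_T$ gives
$$D_T\le(\gamma\rho)^TD_0+\frac1{1-\gamma\rho}\Big[4\eta\gamma\omega\sigma+(\eta^2\gamma+\kappa)M+\frac{4\eta\gamma}\alpha\big(B+c_T\beta V_gC_gL_f^2\big)\Big].$$
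After expanding $M$ and $B$, the bracket equals $\xi_\eta+L_\mu$. This proves (2).

Finally, the sum defining $c_T$ is at most each of
$$\frac{1-\beta}{1-\gamma\rho},\qquad\frac1\beta,\qquad T\max\{\gamma\rho,1-\beta\}^T .$$
Together with $1-\gamma\rho\le\eta\alpha$, these give the three claims about $c_T$. ∎

### C.2 Proof of Corollary 1

Since $\gamma\rho<1$, we have $\rho^2(\gamma-1)^2=\gamma\rho\cdot\rho k^*/k\le(1-\rho)^2/2$. Hence
$$\gamma\rho\le\rho+\frac{1-\rho}{\sqrt2}\le1-\frac{\eta\alpha}4 .$$
It suffices to take $T\ge\frac4{\eta\alpha}\log(D_0/\epsilon)$, and each iteration makes $2q+2$ queries. ∎

### C.3 Proof of Proposition 2

We construct an instance in which an unlucky first sample makes the algorithm stall.

**The instance.** Fix $\tau=10^{-5}$, $k^*=1$, $k=12/\tau^2$ and $d=s_2=2k+1$. Fix $T$ with $(1-\tau/2)^T\le1/8$. All asymptotic notation below refers to $\beta\to0$. Put
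$$\alpha=\beta^{-2},\qquad\eta=\tau/\alpha,\qquad\omega=\sqrt d/\alpha,\qquad\mu=\beta^3,\qquad q=\lceil1/\beta\rceil .$$
Let $w_0=0$ and $w^*=(\omega,0,\dots,0)$. Take one positive and one negative instance, with scores $h_1\equiv\frac12$ and $h_2(w)=\frac\alpha2\|w-w^*\|^2$. Then
$$g_1=(w,1,0),\qquad g_2=(w,0,2h_2),\qquad F=(\tfrac12+h_2)^2,$$
$$f_1=(1+b-a)^2+2(\tfrac12-a)^2,\qquad f_2=(1+b-a)^2+2(h_2(w)-b)^2 .$$
We have $\nabla^2F\succeq\alpha I$, $\nabla F(w^*)=0$ and $L_{s_2}=\alpha$. For small $\beta$, on the regions in Assumption 1,
$$\|\nabla h_2\|\le3\sqrt d,\qquad h_2,\ |b|=O(1/\alpha),\qquad-\mu\le a\le1+\mu .$$
Differentiating shows that Assumption 1 holds with $C_g=37d$, $V_g=1$, $C_f=21$ and $L_f=O(1)$. The hypothesis on $k$ also holds. Moreover, $\gamma-1=\sqrt{\gamma/k}\le\tau/2$, so $\gamma\rho\le1-\tau/2$.

**The right side of (2).** The first term is at most $\omega^2/8$, and $\sigma=0$. Since $\varepsilon_{\mathcal I},\varepsilon\to2$,
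$$\frac{\eta^2\gamma\varepsilon_{\mathcal I}\varepsilon C_gC_f}{1-\gamma\rho}\le\big(6216\gamma+o(1)\big)\tau\omega^2\le\frac{\omega^2}8 .$$
Next, $\eta^2$ and $\eta/\alpha$ are $O(\omega^2)$, while $\kappa=O(\beta^2\omega^2)$ and $(\varepsilon_\mu+\varepsilon_{abs})\mu^2=O(\beta^2)$. The remaining terms are therefore $O(c\beta+\beta^2)\,\omega^2$. The modified right side is at most $(\frac14+o(1))\omega^2$.

**The left side of (2).** Condition on $j_0=1$, which has probability $1/2$. For $t<T$, the last two coordinates of $v_{t+1}$ are then $a=1-O(\beta)$ and $b=O(\beta^2)$. At such points, $\partial_wf_i$ and $\partial_bf_i$ are $O(\beta)$. The column of $\nabla g_j$ that multiplies $\partial_af_i$ is zero. Hence
$$\nabla g_{j_t}(w_t)\nabla f_{i_t}(v_{t+1})=O(\beta).$$

Both estimators have bias $o(1)$ by Proposition 1(a). Each averages $q$ conditionally independent, uniformly bounded terms, so each is bounded and has variance $O(1/q)$. Consequently $\mathbb E[\|G_t\|^2\mid j_0=1]=o(1)$ for $t<T$.

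Lemma A.1 gives $\|w_T-w_0\|\le\sqrt3\,\eta\sum_{t<T}\|G_t\|$, so $\mathbb E[\|w_T\|^2\mid j_0=1]=o(\omega^2)$. Thus
$$\mathbb E\|w_T-w^*\|^2\ge\big(\tfrac12-o(1)\big)\omega^2,$$
which exceeds the modified right side for small $\beta$. ∎
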